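\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{pb}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks
\begin{document}

\title{A Short Proof that Truncated Scheduling on Virtual Ages Is Asymptotically Age-Optimal under Power Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A controller collects updates from $N$ power-limited users over independent i.i.d.\ fading channels and can serve $M$ of them per slot. Tang, Wang, Song and Song stated that, for fixed $M/N$, truncating the optimal policy of a relaxed problem gives an average Age of Information (AoI) within $\mathcal O(1/\sqrt N)$ of the optimum. We give a short proof for the truncation in which the relaxed system, started in steady state, generates the requests from its own virtual ages, and excess requests are dropped at random. This policy meets every constraint exactly and is within a factor $1+1/\sqrt M+2/M$ of optimal in every such network. For fixed $M/N$ and power budgets bounded away from zero, its additive gap is $\mathcal O(1/\sqrt N)$. If requests are computed from the true ages, as in the original description, the statement needs correction: uniform selection can violate the power constraints, and priority selection can leave a constant gap. When the nonzero channel probabilities are also bounded below, we recover the rate for true ages with a specific selection rule, allowing a vanishing average power excess. The AoI gap for true ages with uniform selection is not settled here.
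\end{abstract}

\section{Introduction}

A monitoring system is useful only while its data are recent. The \emph{Age of Information} (AoI) \cite{kaul} measures how old the latest delivered update is. In a wireless network, keeping the AoI small is a scheduling problem, because users share the bandwidth and pay more energy when their channels are poor.

Tang \emph{et al.} \cite{tang} treat this problem by relaxation and truncation, in the line of Whittle \cite{whittle} and of Singh and Kumar \cite{singh}. The bandwidth limit is first imposed only on average. Users then request transmissions according to the relaxed optimum, and at most $M$ requests are granted per slot. The main result \cite[Theorem 3]{tang} asserts an optimality gap of $\mathcal O(1/\sqrt N)$ for fixed $M/N$. Its argument derives a threshold structure from discounted dynamic programming, bounds the delay of a denied user through the thresholds, and compares with an auxiliary penalized policy. The same scheme is used in the journal version \cite{tangj}, and relaxation with random truncation is applied to energy harvesting sensors in \cite{hatami}.

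The policy has to be specified with care. In \cite[Sec.~IV]{tang}, requests are computed from the true ages, and the choice among requesters is left open. In the proof \cite[App.~C]{tang}, the choice is random, and the requests are estimated as those of the \emph{untruncated} system. These are different processes, since a denial changes the true age and hence all later requests. Our main theorem concerns the second process. We show that the theorem cannot hold verbatim for the first.

The idea of following independent stationary virtual copies is not ours. It is the Follow-the-Virtual-Advice policy of Hong, Xie, Chen and Wang \cite{hong}, which is the closest earlier work. Its periodic form is the random-offset schedule used for recharging bandits in \cite{papa}. The analysis in \cite{hong} applies Little's law to synchronization times and assumes finite state spaces. The analysis of fully heterogeneous systems in \cite{zhang} builds Lyapunov functions under a mixing assumption. These theorems do not cover unbounded ages with a power constraint for each user. We keep their standard estimate of the overflow in one slot, and replace the rest by a geometric series.

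Our contributions are the following.
\begin{itemize}
\item For truncation on virtual ages with uniform selection, we prove exact feasibility and the ratio $1+1/\sqrt M+2/M$ (Theorem~\ref{main}). The proof consists of an identity for the first transmission time, the AM--GM inequality and a variance bound. It needs no thresholds, age cutoff, mixing or synchronization, and it uses no lemma of \cite{tang}.
\item For truncation on true ages, we give two counterexamples. With $M/N$ fixed, and with budgets and nonzero channel probabilities bounded below, we also give a selection rule whose AoI excess and average power excess are $\mathcal O(1/\sqrt N)$ (Theorem~\ref{true}). Theorem~\ref{main} does not depend on this part.
\end{itemize}

Section II sets up the model and Section III the relaxation. Section IV proves the main theorem. Section V deals with true ages, and Section VI concludes.

\emph{Notations:} We write $a^+=\max\{a,0\}$, and $\mathbf 1\{\cdot\}$ for the indicator of an event.

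\section{System Model and Problem Formulation}

\subsection{Network Model}
The model is that of \cite{tang}. In slot $t=1,2,\dots$, the channel of user $n$ is in state $q_n(t)\in\{1,\dots,Q\}$. These states are independent across users and slots, with $\Pr(q_n(t)=q)=\eta_{n,q}$. The controller sees the current states and sets $u_n(t)=1$ if user $n$ transmits, and $u_n(t)=0$ otherwise. A transmission in state $q$ always succeeds and costs energy $\omega(q)$, where $0<\omega(1)<\dots<\omega(Q)$. The average power of user $n$ under a policy $\pi$ is
\[
P_n(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E[u_n(t)\,\omega(q_n(t))].
\]

\subsection{Age of Information}
The AoI of user $n$ starts at $x_n(1)=1$. It satisfies $x_n(t+1)=1$ if $u_n(t)=1$, and $x_n(t+1)=x_n(t)+1$ otherwise. The cost of $\pi$ is
\[
J(\pi)=\limsup_{T\to\infty}\frac1{NT}\sum_{t=1}^T\sum_{n=1}^N\E[x_n(t)].
\]

\subsection{Problem Formulation}
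Fix an integer $1\le M\le N$ and budgets $\mathcal E_n>0$, and put $\theta=M/N$.

\begin{pb}[Primal Problem]\label{primal}
Call a non-anticipating, possibly randomized policy \emph{feasible} if $\sum_nu_n(t)\le M$ for all $t$ and $P_n(\pi)\le\mathcal E_n$ for all $n$. Find the infimum $J^*$ of $J(\pi)$ over feasible policies.
\end{pb}

\section{Relaxation and User-Level Decomposition}

\subsection{Linear Programming Bound}
Let $\mu^n_x$ stand for the frequency with which user $n$ has age $x\ge1$. Let $y^n_{x,q}$ stand for the frequency with which it transmits at age $x$ in state $q$. Write
\[
\overline X_n=\sum_xx\mu^n_x,\quad \lambda_n=\mu^n_1,\quad \overline P_n=\sum_{x,q}\omega(q)y^n_{x,q}.
\]

\begin{pb}[Relaxed Problem]\label{relaxed}
Minimize $\frac1N\sum_n\overline X_n$ subject to, for all $n,x,q$,
\begin{subequations}
\begin{gather}
\sum_x\mu^n_x=1,\qquad \mu^n_{x+1}=\mu^n_x-\sum_qy^n_{x,q},\label{flow}\\
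0\le y^n_{x,q}\le\eta_{n,q}\mu^n_x,\label{box}\\
\overline P_n\le\mathcal E_n,\qquad\sum_n\lambda_n\le M.\label{budget}
\end{gather}
\end{subequations}
\end{pb}

This is the relaxation solved in \cite{tang}, written without an age cutoff.

\begin{lemma}\label{lp}
Problem~\ref{relaxed} attains its minimum $J_R$, and
\[
J_R\le J^*,\qquad J_R\le\frac1N\sum_n\max\{1/\theta,\ \omega(Q)/\mathcal E_n\}.
\]
\end{lemma}
\begin{IEEEproof}
The limiting frequencies of a feasible policy satisfy the constraints. Appendix~A spells out this standard argument (cf.~\cite{altman}).
\end{IEEEproof}

\subsection{Probabilistic Policy for a Single User}
Fix a minimizer. Put $\xi^n_{x,q}=y^n_{x,q}/(\eta_{n,q}\mu^n_x)$, with $\xi^n_{x,q}=1$ if the denominator vanishes. The \emph{relaxed system} keeps a \emph{virtual age} $z_n(t)$ for each user. Using an independent coin, user $n$ makes a request in slot $t$ with probability $\xi^n_{z_n(t),q_n(t)}$. We write $s_n(t)=1$ if it does and $s_n(t)=0$ otherwise. The virtual age becomes $1$ after every request, and otherwise grows by one. The gaps between requests are therefore i.i.d.\ copies of a random variable $L_n$.

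\begin{lemma}\label{single}
If $z_n(1)$ has law $\mu^n$, then $(z_n(t),q_n(t),s_n(t))$ is stationary, with $\E[s_n(t)]=\lambda_n$ and $\E[s_n(t)\omega(q_n(t))]=\overline P_n$. Moreover,
\begin{equation}\label{gap}
\E[L_n]=1/\lambda_n\le2\overline X_n-1.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Under $\mu^n$, a request at age $x$ in state $q$ has probability $y^n_{x,q}$. By \eqref{flow}, the mass moving to age $x+1$ is $\mu^n_{x+1}$. The remaining mass, which is $\lambda_n$, requests and moves to age $1$. This proves the first sentence, and it also gives $\Pr(L_n\ge x)=\mu^n_x/\lambda_n$. Hence $\E[L_n]=1/\lambda_n$, and by Jensen's inequality $\overline X_n=\lambda_n\E[L_n(L_n+1)/2]\ge(1/\lambda_n+1)/2$.
\end{IEEEproof}

\section{Multi-User Scheduling with the Hard Constraint}

\subsection{The Truncated Policy}
The policy $\tilde\pi$ draws $z_n(1)\sim\mu^n$ independently for all users and runs the relaxed system on the observed channel states. Let $\Omega(t)=\{n:s_n(t)=1\}$.
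\begin{itemize}
\item If $|\Omega(t)|\le M$, every user in $\Omega(t)$ transmits.
\item Otherwise, a fresh uniformly random $M$-subset of $\Omega(t)$ transmits, and the other requests are denied.
\end{itemize}
A request resets the virtual age even if it is denied. So the $N$ request processes are independent and stationary, and the transmission process is stationary too.

\subsection{Asymptotic Optimality}
\begin{theorem}\label{main}
In every network of Section II, the virtual-age policy $\tilde\pi$ is feasible and
\[
J_R\le J^*\le J(\tilde\pi)\le\Big(1+\frac1{\sqrt M}+\frac2M\Big)J_R.
\]
Thus its relative gap is at most $3/\sqrt{\theta N}$. If $\mathcal E_n\ge\mathcal E_{\min}>0$ for all $n$, then also
\[
J(\tilde\pi)-J^*\le\frac{3\max\{1/\theta,\ \omega(Q)/\mathcal E_{\min}\}}{\sqrt{\theta N}}.
\]
\end{theorem}

\begin{IEEEproof}
At most $M$ users transmit per slot. Since $u_n\le s_n$, Lemma~\ref{single} gives $P_n(\tilde\pi)\le\overline P_n\le\mathcal E_n$. So $\tilde\pi$ is feasible.

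Fix a user $n$. Let $t_1<t_2<\cdots$ be its request slots, and let $\sigma$ be its first transmission slot. An age exceeds $k$ exactly when it was not reset in the preceding $k$ slots. By stationarity, $\Pr(x_n(t)>k)=\Pr(\sigma>k)$ for $0\le k<t$. As $x_n(t)\le t$, it follows that $\E[x_n(t)]\le\E[\sigma]$. Likewise $\Pr(t_1>k)=\Pr(z_n(k+1)>k)$, so $\E[t_1]=\overline X_n$. We bound $\E[\sigma]$ through the identity
\begin{equation}\label{identity}
\sigma=t_1+\sum_{j\ge1}(t_{j+1}-t_j)\,\mathbf 1\{\text{denied at }t_1,\dots,t_j\}.
\end{equation}

Let $S(t)=\sum_{m\ne n}s_m(t)$. Given the requests of all users, those of user $n$ are denied independently, with probabilities $b(t_i)$, where
\[
b(t)=\Big(1-\frac M{S(t)+1}\Big)^+.
\]
Now condition only on the process $s_n$. This fixes the slots $t_i$. Since the other users are stationary and independent of $s_n$, each $b(t_i)$ has the law of $b=b(1)$. The AM--GM inequality $\prod_{i\le j}b(t_i)\le\frac1j\sum_{i\le j}b(t_i)^j$ therefore gives
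\[
\Pr(\text{denied at }t_1,\dots,t_j\mid s_n)\le\E[b^j].
\]
Take expectations in \eqref{identity} and sum the geometric series. With $S=S(1)$,
\[
\E[\sigma]\le\overline X_n+\E[L_n]\,\E\Big[\frac b{1-b}\Big],\quad
\frac b{1-b}=\frac{(S+1-M)^+}M.
\]

The variable $S$ is a sum of independent indicators, so $\operatorname{Var}S\le\E[S]\le M$ by \eqref{budget}. Hence
\begin{equation}\label{var}
\E[(S-M)^+]\le\tfrac12\E\big|S-\E[S]\big|\le\tfrac12\sqrt M.
\end{equation}
Together with \eqref{gap}, this yields, for every $n$ and $t$,
\[
\E[x_n(t)]\le\overline X_n+2\overline X_n\,\frac{1+\sqrt M/2}M.
\]
Average over $n$ and $t$, and apply Lemma~\ref{lp}.
\end{IEEEproof}

For fixed $\theta$, the additive rate $\mathcal O(1/\sqrt N)$ needs only $J_R=\mathcal O(1)$. The argument in \cite{tang} takes the users' largest thresholds to be bounded in $N$, which implies this condition.

\section{Truncation on the True Ages}

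In a \emph{true-age truncation}, user $n$ requests with probability $\xi^n_{x_n(t),q_n(t)}$, and a selection rule grants $\min\{M,|\Omega(t)|\}$ requests. With uniform selection, this policy need not be feasible for Problem~\ref{primal}.

\begin{example}\label{power}
Let $N=3m$, $M=2m$, $\eta_n=(\frac12,\frac12)$, $\omega=(1,15)$ and $\mathcal E_n=3$. Consider the rule that requests at age $1$ only in state $1$, and at larger ages always. It has $\mu^n=(\frac23,\frac13)$ and $\overline P_n=3$. It solves Problem~\ref{relaxed}, because $\overline X_n\ge2-\lambda_n$ at every feasible point.

Apply true-age truncation with uniform selection. Let $a$ be the long-run transmission rate of a user, which is also the frequency of age $1$. Let $r$ be its rate of denials, and $r_1$ its rate of denials at age $1$. Counting requests gives $1-a/2=a+r$. Transmissions at age $1$ have rate $a/2-r_1$ and cost $1$. The others have rate $a/2+r_1$ and mean cost $8$, since they do not depend on the user's current channel state. Therefore
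\[
P_n=3-3r+7r_1.
\]

Let $Y(t)$ count the users of age $1$, and let $B(t)$ count those among them in state $2$. Given the past, $B(t)$ is binomial with parameters $Y(t)$ and $\frac12$. Also $|\Omega(t)|=3m-B(t)$ and $Y(t+1)=\min\{2m,3m-B(t)\}$. For $t\ge2$ we have $Y(t)\le2m$, so $\Pr(B(t)<m)\ge\frac14$ and $r\ge1/(4N)$.

For $t\ge3$, Hoeffding's inequality gives $B(t-1),B(t)\le1.05m$ except with probability $2e^{-m/400}$. In that case $Y(t)\ge1.95m$, and users of age $1$ make at least a fraction $0.9/1.95=6/13$ of the requests. So $r_1\ge\frac6{13}(r-2e^{-m/400})$. Since $7\cdot\frac6{13}>3$, every user exceeds its budget for all large $m$.
\end{example}

Nor can the selection rule be left arbitrary.

\begin{example}\label{priority}
Let $Q=1$, $\omega(1)=1$, $N=5m$ and $M=2m$. Give $2m$ users the budget $\frac12$, and give the other $3m$ users the budget $\frac13$. By \eqref{gap}, serving the two groups with periods $2$ and $3$ solves Problem~\ref{relaxed}.

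Apply true-age truncation with priority to the first group. That group fills every even slot. A user of the second group then transmits only in odd slots that are at least $3$, hence at least $4$, apart. Its mean age is at least $\frac52$ instead of $2$. So $J\ge J_R+\frac3{10}$, whereas $J^*\le J_R+\mathcal O(1/\sqrt N)$ by Theorem~\ref{main}.
\end{example}

Example~\ref{priority} also explains the random start in $\tilde\pi$. If all virtual ages began at $1$, all $N$ users would request in every sixth slot, and $|\Omega(t)|$ would not concentrate near $M$.

With a suitable selection rule and a tolerance on power, the rate does hold for true ages.

\begin{theorem}\label{true}
Suppose that $\mathcal E_n\ge\mathcal E_{\min}>0$ for all $n$, and that every nonzero $\eta_{n,q}$ is at least $\delta>0$. Then there is a selection rule whose true-age truncation $\hat\pi$ satisfies
\[
J(\hat\pi)\le J_R+\frac C{\sqrt N},\quad
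\frac1N\sum_n\big(P_n(\hat\pi)-\mathcal E_n\big)^+\le\frac C{\sqrt N},
\]
where $C$ depends only on $\theta$, $\delta$ and $\omega(Q)/\mathcal E_{\min}$.
\end{theorem}
\begin{IEEEproof}
See Appendix~B. In the spirit of \cite{hong}, the rule favors users that are in step with independent stationary processes.
\end{IEEEproof}

\section{Conclusions}

When requests come from the stationary relaxed system and are selected uniformly, the cost of truncation is bounded by one geometric series. This gives exact feasibility and a ratio $1+\mathcal O(1/\sqrt M)$ with a universal constant. Truncation on true ages behaves differently, and we have established its rate only for one selection rule, under the assumptions and power tolerance of Theorem~\ref{true}. With uniform selection it can be infeasible. We have neither proved nor refuted that its AoI is nevertheless within $\mathcal O(1/\sqrt N)$ of $J^*$.

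\appendices

\section{Proof of Lemma~\ref{lp}}
\begin{IEEEproof}
Put $p_n=\min\{\theta,\mathcal E_n/\omega(Q)\}$. The point $\mu^n_x=p_n(1-p_n)^{x-1}$, $y^n_{x,q}=p_n\eta_{n,q}\mu^n_x$ is feasible and has $\overline X_n=1/p_n$. This gives the second bound.

Let $\pi$ be feasible with $J(\pi)<\infty$, and form its expected frequencies $(\mu,y)$ over the first $T$ slots. They satisfy \eqref{box}, because $q_n(t)$ is independent of $x_n(t)$. They satisfy \eqref{flow} and \eqref{budget} up to errors that vanish as $T\to\infty$. Pass to a subsequence along which every coordinate converges. The means of the $\mu^n$ stay bounded, so by Markov's inequality each limit has total mass $1$. By Fatou's lemma, the limit satisfies \eqref{budget} and has objective at most $J(\pi)$. Hence $J_R\le J^*$. The same passage to the limit along a minimizing sequence produces a minimizer.
\end{IEEEproof}

\section{Proof of Theorem~\ref{true}}
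Let $h^n_x=\sum_q\eta_{n,q}\xi^n_{x,q}$ be the probability of a request at age $x$. Appendix~C proves the following.

\begin{lemma}\label{structure}
Under the assumptions of Theorem~\ref{true}, there is an integer $K$, depending only on $\theta$ and $\omega(Q)/\mathcal E_{\min}$, such that $h^n_x=1$ for all $x\ge K$. Moreover, $h^n_x>0$ implies $h^n_{x+1}\ge\delta$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{true}]
A \emph{cycle} of a user runs from a slot of age $1$ to its next transmission. The age at the first request of a cycle is a fresh copy of $L_n\le K$.

\emph{The rule.} Give user $n$ a counter $d_n\in\{0,\dots,K-1\}$, initialized independently with $\Pr(d_n=j)=\mu^n_{j+1}$. The counter changes only at the end of a slot by which the user has requested in its current cycle but has not transmitted. It then drops by one if it is positive. If it is zero, it is refilled with a fresh copy of $L_n-1$. Call a request \emph{urgent} if $d_n=0$. Grant urgent requests first, choosing uniformly within each of the two classes.

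(1) \emph{Urgent requests are rarely denied.} Sample in advance, independently for each user, an i.i.d.\ list of copies of $L_n$. Take the next unused entry whenever a cycle starts, as the age of its first request, and whenever the counter is refilled. An unused entry is independent of the past, and the rule ignores channel states. So this construction gives requests and grants their correct joint law.

Define the \emph{marks} of user $n$ as its initial counter plus the partial sums of its list, including the empty sum. The first mark has the law of $t_1-1$ in the proof of Theorem~\ref{main}. Thus the marks are distributed as the stationary request slots, shifted by one. A given slot is therefore a mark with probability $\lambda_n$, independently across users.

In each slot $t$ from the first request of a cycle to its transmission, $t+d_n$ equals the initial counter plus all entries used so far. Indeed, this holds at $t=0$. A new cycle advances $t$ by the next entry and leaves $d_n$ fixed, a decrement preserves $t+d_n$, and a refill adds the next entry. Hence urgent requests occur only at marks. As in \eqref{var}, at most $\sqrt M/2$ of them are denied per slot in expectation.

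(2) \emph{All requests are rarely denied.} Put $\kappa=(\delta/2)^K$, and follow $\psi=(\delta/2)^{d_n}\in[\kappa,1]$ from one request of user $n$ to the next. A grant leaves $\psi$ unchanged. An urgent denial lowers it by at most $1$. After any other denial, Lemma~\ref{structure} shows that, with probability at least $\delta$, the user requests in the next slot with its counter lower by one. So $\psi$ at least doubles in conditional expectation, and gains at least $\kappa$.

Telescope over the requests in slots $1,\dots,T$ and sum over users. The expected total number $R_T$ of denials satisfies
\begin{equation}\label{denials}
R_T\le(1+1/\kappa)\,T\sqrt M/2+N/\kappa.
\end{equation}

(3) \emph{Each denial has bounded cost.} Write the length of a cycle as $L+D$, where $L$ is the age at its first request. Then $D=0$ unless that request is denied. From age $K$ on, the user requests in every slot, and its counter vanishes at least once in any $K$ consecutive slots. An urgent request is granted with probability at least $\theta$. So, given the past up to a denied first request, $\Pr(D>(j+1)K)\le(1-\theta)^j$. The conditional mean of $KD+D^2$ is then at most a constant $C_1(K,\theta)$.

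The ages in a cycle sum to at most $L(L+1)/2+KD+D^2$. Its energy is at most the cost of its first request plus $\omega(Q)\mathbf 1\{D>0\}$. These two leading terms have means $\overline X_n/\lambda_n$ and $\overline P_n/\lambda_n$, and they are independent of the past at the start of the cycle.

Over the cycles that start by slot $T$, the values of $L$ sum to at most $T+K$. By Wald's identity, the expected number of these cycles is at most $\lambda_n(T+K)$. Let $R^n$ be the expected number of denials of user $n$ by slot $T+K$. A second use of Wald's identity bounds its expected total age and energy up to slot $T$ by
\[
(T+K)\overline X_n+C_1R^n\quad\text{and}\quad(T+K)\mathcal E_n+\omega(Q)R^n.
\]
Each $R^n/T$ converges, since the ages capped at $K$, the counters and the indicators of an earlier request in the cycle form a finite Markov chain. By \eqref{denials}, the limits sum to at most $(1+1/\kappa)\sqrt M/2$. Dividing by $N$ gives both claims.
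\end{IEEEproof}

\section{Proof of Lemma~\ref{structure}}
\begin{IEEEproof}
Let $L\ge1$ be any randomized stopping time of a user's channel sequence with $\E[L^2]<\infty$, and let $q_L$ be the state at stopping. Then
\[
\mu_x=\frac{\Pr(L\ge x)}{\E[L]},\qquad y_{x,q}=\frac{\Pr(L=x,q_L=q)}{\E[L]}
\]
satisfy \eqref{flow} and \eqref{box}. The corresponding $\lambda$, $\overline X$ and $\overline P$ are $1$, $\E[L(L+1)/2]$ and $\E[\omega(q_L)]$, each divided by $\E[L]$. The minimizer arises in this way from $L_n$.

(1) \emph{The bound $K$.} Let $\ell=\lceil2\max\{1/\theta,\omega(Q)/\mathcal E_{\min}\}\rceil$. Taking $L=\ell$ for all users spends at most half of each budget in \eqref{budget}. A convex program with finitely many inequality constraints, a finite optimum and a strictly feasible point has Lagrange multipliers \cite[Sec.~8.3]{luen}. That is, there are $W,\nu_n\ge0$, vanishing on slack constraints, such that our minimizer also minimizes
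\[
\sum_n\big[\overline X_n+W\lambda_n+\nu_n(\overline P_n-\mathcal E_n)\big]-WM
\]
subject to \eqref{flow} and \eqref{box}. At the minimizer, the whole expression and each bracket are nonnegative, and each bracket is separately minimal. Comparison with $L=\ell$ gives
\begin{gather*}
W\le2\ell/\theta,\qquad\nu_n\le2(\ell+W)/\mathcal E_{\min},\\
\gamma_n:=\overline X_n+W\lambda_n+\nu_n\overline P_n\le\ell+W+\nu_n\omega(Q).
\end{gather*}
So an integer $K\ge\max_n(\gamma_n+\nu_n\omega(Q))$ can be chosen with the stated dependence. Every stopping time as above satisfies
\[
\E\Big[\sum_{x=1}^L(x-\gamma_n)+W+\nu_n\omega(q_L)\Big]\ge0,
\]
with equality for $L_n$. Replacing $L_n$ by $\min\{L_n,K\}$ lowers the quantity in brackets by at least $1$ on $\{L_n>K\}$. Hence $L_n\le K$ almost surely, and $h^n_x=1$ for $x\ge K$.

(2) \emph{Consecutive ages.} Let $h^n_x>0$. If $\mu^n_{x+1}=0$, then $h^n_{x+1}=1$. Otherwise, choose $q$ with $y^n_{x,q}>0$. It suffices to show that $\xi^n_{x+1,q}=1$.

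If not, the events ``stop at age $x$ in state $q$'' and ``continue at age $x+1$ in state $q$'' both have positive probability. Use coin tosses to select subevents of equal probability $\varepsilon>0$, and exchange what happens on them. On the second, stop at once. On the first, continue as the original rule does after age $x+1$, which takes $G\ge1$ further slots. The lengths $x$ and $x+1+G$ become $x+G$ and $x+1$. Thus $\E[L]$ and $\E[\omega(q_L)]$ are unchanged, while $\E[L^2]$ falls by $2\varepsilon\E[G]$. This contradicts optimality.
\end{IEEEproof}

\end{document}
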